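# A Countability Criterion for Approximating Fixed Points of Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a reflexive, strictly convex and smooth real Banach space. We consider arbitrary methods that access a relatively nonexpansive mapping $T:X\to X$, not assumed continuous, through its values. We prove that some method converges to a fixed point of every such mapping if and only if either $X$ is locally uniformly convex, or $X$ is separable and its unit sphere has only countably many points at which local uniform convexity fails. In every other such space, each method, even a randomized one, fails almost surely to converge weakly to the fixed point of some mapping. Deterministic norm convergence to the fixed point of least norm is possible exactly when the same criterion holds and $X$ has the Kadec–Klee property. Explicit renormings of $\ell_2$ separate these cases. In one of them the inertial shrinking projection algorithm fails, another method succeeds, and no method succeeds once one dimension is added.

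*2020 Mathematics Subject Classification.* 47H09, 47J25, 46B20, 65J15.

*Key words and phrases.* Relatively nonexpansive mapping, Shrinking projection, Lower bound, Local uniform convexity, Kadec–Klee property.

## 1. Introduction and Preliminaries

Matsushita and Takahashi [9] proved that a hybrid projection method converges strongly for relatively nonexpansive mappings in uniformly convex and uniformly smooth Banach spaces. Later work has varied the algorithm and weakened the assumptions on the norm. We ask how far these assumptions can be weakened when the algorithm may be changed at will.

Throughout, $X$ is a real Banach space that is reflexive, strictly convex and smooth. The normalized duality mapping $J:X\to X^*$ is then a strictly monotone bijection, and $J$ and $J^{-1}$ are norm-to-weak continuous [12]. Put
$$\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2 .$$
This function is continuous, is at least $(\|z\|-\|x\|)^2$, and vanishes only when $z=x$. The difference
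$$\phi(z,w)-\phi(z,u)=\|w\|^2-\|u\|^2-2\langle z,Jw-Ju\rangle \tag{1.1}$$
is affine in $z$. Hence, for $w\ne u$,
$$H(u,w)=\{z\in X:\phi(z,w)\le\phi(z,u)\}$$
is a closed half-space that omits $u$, while $H(u,u)=X$.

For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$. In particular, $\Pi_C0$ is the point of least norm in $C$.

Let $F(T)$ be the fixed point set of $T:X\to X$. Let $\hat F(T)$ be the set of weak limits of sequences $\{x_k\}$ with $x_k-Tx_k\to0$. The mapping $T$ is *relatively nonexpansive* if $\hat F(T)=F(T)\ne\emptyset$ and
$$\phi(q,Tx)\le\phi(q,x)\qquad(q\in F(T),\ x\in X).$$
Continuity is not required. For such a mapping, $F(T)=\bigcap_{u\in X}H(u,Tu)$ is closed and convex.

The space $X$ has the *Kadec–Klee property* if $x_k\rightharpoonup p$ and $\|x_k\|\to\|p\|$ imply $x_k\to p$. We call $p$ an *LUR point* if $\|x_k\|\to\|p\|$ and $\|x_k+p\|\to2\|p\|$ imply $x_k\to p$. The origin is an LUR point, and so is every multiple of an LUR point. Set
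$$N(X)=\{p\in X:\ \|p\|=1,\ p\text{ is not an LUR point}\}.$$
The space is *locally uniformly convex* if $N(X)=\emptyset$, and it then has the Kadec–Klee property. "Countable" includes "finite".

In 2008, Takahashi, Takeuchi and Kubota [13] introduced the shrinking projection method in Hilbert space. In 2009, Kimura and Takahashi [8] proved its strong convergence for relatively nonexpansive mappings in strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. These are the weakest geometric assumptions that we know of in the literature for this class of mappings. They imply local uniform convexity; see [5, Section 2].

Recently, Alizadeh and Moradlou [2], extending an inertial scheme of Chidume et al. [4], studied the following algorithm. Starting from $t_0,t_1\in X$ and $K_1=X$, let
$$\begin{cases}
u_n=t_n+\mu_n(t_n-t_{n-1}),\\
z_n=J^{-1}(\rho_nJu_n+(1-\rho_n)JTu_n),\\
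y_n=J^{-1}(\eta_nJz_n+(1-\eta_n)JTu_n),\\
K_{n+1}=K_n\cap H(u_n,y_n),\\
t_{n+1}=\Pi_{K_{n+1}}t_0,
\end{cases}\tag{1.2}$$
where $\eta_n,\rho_n\in[0,1]$. Their theorem gives $t_n\to\Pi_{F(T)}t_0$ in uniformly convex and uniformly smooth spaces when $\mu_n\in(0,1)$, $\liminf(1-\eta_n)>0$ and $\rho_n\to1$. In [2, Remark 2.2] they suggest that geometric assumptions, in particular the Kadec–Klee property, cannot be dispensed with. That remark is our starting point.

Eliminating $z_n$ gives
$$Jy_n=(1-\lambda_n)Ju_n+\lambda_nJTu_n,\qquad\lambda_n=1-\eta_n\rho_n .$$
Whenever we use (1.2), we assume only that
$$\mu_n\ge0,\qquad\sup_n\mu_n<\infty,\qquad\liminf_{n\to\infty}\lambda_n>0. \tag{1.3}$$
This includes the parameters of [2].

To discuss all algorithms at once, we use the oracle model of Nemirovsky and Yudin [10].

**Definition 1.1.** A *deterministic method* is a pair $(U,V)$ of functions from the set of finite sequences in $X$ into $X$. Applied to $T$, it starts with the empty sequence $\sigma_0$. At step $n$ it *queries* the point $U(\sigma_{n-1})$, appends the *answer* $TU(\sigma_{n-1})$ to $\sigma_{n-1}$ to form $\sigma_n$, and *outputs* $V(\sigma_n)$.

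A *randomized method* is a family $(U_\omega,V_\omega)$ of deterministic methods indexed by a probability space. We require that, for each fixed $\sigma$, the maps $\omega\mapsto U_\omega(\sigma)$ and $\omega\mapsto V_\omega(\sigma)$ be Borel measurable with separable range.

A method may depend on $X$ and on prescribed starting points. No continuity, computability or memory restriction is imposed. Thus (1.2), the Mann, Ishikawa and Halpern iterations, and their hybrid and inertial variants are all covered. Lower bounds for fixed point problems in this model, such as those of Park and Ryu [11] in Hilbert space, usually concern the speed of convergence. Ours concern convergence itself.

We shall use the following lemmas.

**Lemma 1.2** ([1])**.** *Let $C\subset X$ be nonempty, closed and convex, and let $x\in X$.*

(i) *$\phi(z,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(z,x)$ for all $z\in C$.*

(ii) *A point $c\in C$ equals $\Pi_Cx$ if and only if $\langle z-c,Jx-Jc\rangle\le0$ for all $z\in C$.*

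**Lemma 1.3** (cf. [7, 14])**.** *Let $\|\cdot\|_0$ be an equivalent strictly convex norm on $X$ with the Kadec–Klee property. Let $g\in X^*$ and $f(z)=\|z\|_0^2-2\langle z,g\rangle$. If closed convex sets $K_n$ decrease to $K\neq\emptyset$, then the minimizers of $f$ on $K_n$ converge strongly to the minimizer of $f$ on $K$.*

*Proof.* Call these minimizers $x_n$ and $p$. Since $f(x_n)\le f(p)$, the sequence $\{x_n\}$ is bounded. Each weak cluster point lies in $K$ and has value at most $f(p)$, so it equals $p$. Hence $x_n\rightharpoonup p$, and $f(x_n)\to f(p)$ by weak lower semicontinuity. Therefore $\|x_n\|_0\to\|p\|_0$, and $x_n\to p$. □

The next lemma belongs to the known circle of results linking Bregman distances with local uniform convexity; compare [3].

**Lemma 1.4.** *Let $p\in X$.*

(i) *If $\phi(p,w_k)\to0$, then $\|w_k\|\to\|p\|$, $Jw_k\rightharpoonup Jp$, and $\phi(z,w_k)\to\phi(z,p)$ for every $z\in X$.*

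(ii) *If $\|x_k\|\to\|p\|$ and $\|x_k+p\|\to2\|p\|$, then $\phi\big(p,\tfrac12(x_k+p)\big)\to0$.*

(iii) *The point $p$ is an LUR point if and only if $\phi(p,w_k)\to0$ implies $w_k\to p$.*

*Proof.* The case $p=0$ is trivial, so we may assume $\|p\|=1$.

(i) We have $\|w_k\|\to1$, and hence $\langle p,Jw_k\rangle\to1$. Every weak cluster point $g$ of $\{Jw_k\}$ satisfies $\|g\|\le1=\langle p,g\rangle$. By smoothness, $g=Jp$. The last assertion follows from the definition of $\phi$.

(ii) Put $m_k=\frac12(x_k+p)$. Then $\langle x_k,Jm_k\rangle+\langle p,Jm_k\rangle=2\|m_k\|^2\to2$. Each summand has upper limit at most $1$, so $\langle p,Jm_k\rangle\to1$.

(iii) If $\phi(p,w_k)\to0$, then $\langle w_k+p,Jw_k\rangle\to2$, and so $\|w_k+p\|\to2$. This proves one implication. The other follows from (ii). □

Thus, if $p$ is not an LUR point, there are points far from $p$ whose functions $\phi(\cdot,w)$ imitate $\phi(\cdot,p)$. We use them as answers to queries.

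**Lemma 1.5.** *Let $p\in N(X)$. There are $\delta>0$ and a sequence $\{w_k\}$ with the following property. If $S\subset[p,2p]$ is a closed segment or a singleton, $x\notin S$ and $\Pi_Sx=sp$, then the set*
$$W_S(x)=\{w:\ \|w-x\|>\delta,\ \ \phi(z,w)<\phi(z,x)\text{ for all }z\in S\}$$
*contains $sw_k$ for all large $k$. Moreover, $W_S(x)$ is open in $X$, $J(W_S(x))$ is open in $X^*$, and $\{x\notin S:w\in W_S(x)\}$ is open for each $w$.*

*Proof.* By Lemma 1.4(iii), choose $w_k$ with $\phi(p,w_k)\to0$ and $\inf_k\|w_k-p\|>0$. A norm cluster point $w$ would satisfy $\phi(p,w)=0$, so there is none. After passing to a subsequence, we have $\|w_k-w_l\|\ge3\delta$ for $k\ne l$ and some $\delta>0$.

By (1.1), it suffices to test the inequalities defining $W_S(x)$ at the endpoints of $S$. Since $\phi(sp,sw_k)=s^2\phi(p,w_k)\to0$, Lemmas 1.4(i) and 1.2(i) give
$$\phi(z,sw_k)\to\phi(z,sp)<\phi(z,x)\qquad(z\in S).$$
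As $s\ge1$, at most one of the points $sw_k$ lies within distance $\delta$ of $x$. This proves the first assertion.

The two subsets of $X$ are open because $\phi$ is continuous. Finally, $\phi(z,J^{-1}g)$ is continuous in $g$, and $\|J^{-1}g-x\|$ is lower semicontinuous in $g$. Hence $J(W_S(x))$ is open. □

**Lemma 1.6.** *Let $q\in X$, $A\subset X\setminus\{q\}$ and $\delta>0$. Suppose that $R:A\to X$ satisfies $\phi(q,Rx)\le\phi(q,x)$ and $\|Rx-x\|\ge\delta$ on $A$. Then the mapping $T$ that equals $R$ on $A$ and $q$ elsewhere is relatively nonexpansive, and $F(T)=\{q\}$.*

*Proof.* If $x_k-Tx_k\to0$, then eventually $x_k\notin A$, so $x_k\to q$. The remaining conditions are immediate. □

The paper determines which of our spaces admit a convergent method, through the condition

**(C)** *$X$ is locally uniformly convex, or $X$ is separable and $N(X)$ is countable.*

The two main results concern methods that must work for every relatively nonexpansive $T:X\to X$.

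- Convergence to a fixed point, whether weak or strong, is achievable exactly under (C). Randomization does not help (Theorem 2.1).
- Deterministic strong convergence to $\Pi_{F(T)}t_0$ for every $t_0$ is achievable exactly under (C) together with the Kadec–Klee property (Theorem 2.4).

We then locate (1.2) within this classification and show by examples that all the resulting cases occur.

## 2. Main Results

We begin with the problem of finding any fixed point.

**Theorem 2.1.** *Let $X$ be a reflexive, strictly convex and smooth real Banach space.*

(a) *If* (C) *holds, there is a deterministic method whose outputs converge strongly to a point of $F(T)$ for every relatively nonexpansive $T:X\to X$.*

(b) *If* (C) *fails, then for every deterministic or randomized method there is a relatively nonexpansive $T:X\to X$ with a unique fixed point $q$ such that, almost surely, the outputs do not converge weakly to $q$.*

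*Proof.* Steps 1 and 2 prove (a). Steps 3 and 4 prove (b).

**Step 1.** *If $X$ is locally uniformly convex, then* (1.2) *converges strongly to $\Pi_{F(T)}t_0$.*

Convexity of the squared dual norm gives
$$\phi(z,y_n)\le(1-\lambda_n)\phi(z,u_n)+\lambda_n\phi(z,Tu_n)\qquad(z\in X).\tag{2.1}$$
Hence $F(T)\subset K:=\bigcap_nK_n$. As in [8], we first identify the limit: by Lemma 1.3, $t_n\to p:=\Pi_Kt_0$. Since $\{\mu_n\}$ is bounded, also $u_n\to p$.

Because $p\in K_{n+1}$, we have $\phi(p,y_n)\le\phi(p,u_n)\to0$. By Lemma 1.4(i), $Jy_n-Ju_n\rightharpoonup0$. Dividing by $\lambda_n$ for large $n$, we get $JTu_n-Ju_n\rightharpoonup0$. For $q\in F(T)$, identity (1.1) gives
$$\phi(p,Tu_n)-\phi(p,u_n)=\phi(q,Tu_n)-\phi(q,u_n)+2\langle q-p,JTu_n-Ju_n\rangle .$$
The right side has nonpositive upper limit. Therefore
$$\phi(p,Tu_n)\to0.\tag{2.2}$$
By Lemma 1.4(iii), $Tu_n\to p$. Thus $p\in\hat F(T)=F(T)$. Since $F(T)\subset K$, we obtain $p=\Pi_{F(T)}t_0$.

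**Step 2.** *If $X$ is separable and $N(X)$ is countable, then a method with queries fixed in advance converges.*

Choose a sequence $\{v_n\}$ that is dense in $X$ and whose terms include a dense subset of each line $\mathbb Rp$ with $p\in N(X)$. Query these points, and put
$$C_n=\bigcap_{i\le n}H(v_i,Tv_i),\qquad C=\bigcap_nC_n .$$
Clearly $F(T)\subset C$. We claim that equality holds.

First let $x\in C$ be an LUR point, and choose $v_{n_k}\to x$. Then
$$\phi(x,Tv_{n_k})\le\phi(x,v_{n_k})\to0,$$
so $Tv_{n_k}\to x$ and $x\in\hat F(T)=F(T)$. Consequently, $C\setminus F(T)$ is covered by the countably many lines $\mathbb Rp$ with $p\in N(X)$.

Suppose that $C\ne F(T)$. Since $C$ is convex and $F(T)$ is nonempty and closed, $C\setminus F(T)$ contains a nondegenerate segment $I$. This segment is uncountable, so two of its points lie on the same line $\mathbb Rp$ with $p\in N(X)$. Hence $I\subset\mathbb Rp$, and $I$ contains some $v_n$. But $v_n\in H(v_n,Tv_n)$ forces $Tv_n=v_n$, a contradiction. This proves the claim.

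By Kadec's theorem, every separable Banach space has an equivalent locally uniformly convex norm $\|\cdot\|_0$; see [6, Chapter II]. Output the point of $C_n$ of least $\|\cdot\|_0$-norm. By Lemma 1.3, these outputs converge strongly to a point of $F(T)$.

**Step 3.** *Suppose that* (C) *fails, and fix a randomized method. There are a countable set $D\subset X$, a nondegenerate segment $L$, a Borel set $A\subset X\setminus L$, a Borel map $R:A\to D$ and $\delta>0$ such that*
$$\phi(q,Rx)<\phi(q,x),\qquad\|Rx-x\|>\delta\qquad(x\in A,\ q\in L),\tag{2.3}$$
*and, almost surely,*
$$U_\omega(\sigma)\in A\quad\text{for every finite sequence }\sigma\text{ in }D.\tag{2.4}$$

In both cases below, $D$ is enumerated, and $\Sigma$ denotes the countable set of finite sequences in $D$.

*Case 1: $X$ is separable and $N(X)$ is uncountable.* Let $D$ be a countable dense subset of $X$. The segments $[p,2p]$ with $p\in N(X)$ are pairwise disjoint. For a fixed $\sigma\in\Sigma$, only countably many of them can contain $U_\omega(\sigma)$ with positive probability. We can therefore choose $p\in N(X)$ such that, almost surely, $L=[p,2p]$ contains none of the points $U_\omega(\sigma)$, $\sigma\in\Sigma$.

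Put $A=X\setminus L$, and let $Rx$ be the first element of $D$ in $W_L(x)$. By Lemma 1.5, this element exists, $R$ is Borel, and (2.3) holds.

*Case 2: $X$ is nonseparable and $N(X)\ne\emptyset$.* Fix $p\in N(X)$, and take $\delta$ and $\{w_k\}$ from Lemma 1.5. Let $D$ be a countable dense subset of the closed span of $\{w_k\}$. Let $Y$ be a closed separable subspace containing $p$, $D$ and all the points $U_\omega(\sigma)$ with $\sigma\in\Sigma$.

Choose $b\in[p,2p]$ that is not an atom of any of the countably many random variables $U_\omega(\sigma)$. Then $A=Y\setminus\{b\}$ satisfies (2.4). For $x\in A$, let $Rx$ be the first element of $D$ in $W_{\{b\}}(x)$. Again Lemma 1.5 shows that $R$ is well defined and Borel.

Let $Y_0$ be a countable dense subset of $Y$. Since $X^*$ is nonseparable, the closed span of $J(Y_0)$ is a proper subspace. By the Hahn–Banach theorem and reflexivity, some $v\in X\setminus\{0\}$ annihilates it. The norm-to-weak continuity of $J$ gives
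$$\langle v,Jx\rangle=0\qquad(x\in Y).$$
In particular $v\notin Y$, so the segment $L=[b,b+v]$ misses $A$. For $x\in A$, both $x$ and $Rx$ lie in $Y$. By (1.1), the difference $\phi(q,Rx)-\phi(q,x)$ is therefore independent of $q\in L$. It is negative at $q=b$, which proves (2.3).

**Step 4.** *The method fails on one of the mappings obtained from $R$.*

For $q\in L$, let $T_q$ equal $R$ on $A$ and $q$ elsewhere. By (2.3) and Lemma 1.6, $T_q$ is relatively nonexpansive and $F(T_q)=\{q\}$.

Work on the event (2.4). By induction, every query lies in $A$ and every answer lies in $D$. Hence the answer sequences $\sigma_n$ and the outputs $x_n=V_\omega(\sigma_n)$ do not depend on $q$. Since $R$ is Borel, the countably many events $\{\sigma_n=\sigma\}$ are measurable, again by induction. So the outputs are measurable.

Take $g\in X^*$ that is injective on $L$. The events
$$\{\langle x_n,g\rangle\to\langle q,g\rangle\},\qquad q\in L,$$
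are measurable and pairwise disjoint. All but countably many of them have probability zero. For any $q$ whose event has probability zero, $T_q$ satisfies (b). □

**Remark 2.2.** Up to (2.2), Step 1 uses only the Kadec–Klee property. If $T$ is continuous, (2.2) gives $Tp=p$. Thus (1.2) converges for continuous relatively nonexpansive mappings whenever $X$ has the Kadec–Klee property. Part (b) concerns the full class considered in [2, 8], and its counterexamples are discontinuous.

Condition (C) is not stable under adding a dimension. Below, $X\oplus_2\mathbb R$ carries the norm $(\|x\|^2+r^2)^{1/2}$.

**Corollary 2.3.**

(i) *The space $X\oplus_2\mathbb R$ satisfies* (C) *if and only if $X$ is locally uniformly convex.*

(ii) *Every infinite-dimensional reflexive real Banach space has an equivalent strictly convex, smooth norm with the Kadec–Klee property for which the conclusion of Theorem 2.1*(b) *holds.*

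*Proof.* Strict convexity, smoothness, the Kadec–Klee property and local uniform convexity all pass from $X$ to $X\oplus_2\mathbb R$. If $p\in N(X)$ and $\{x_k\}$ witnesses this, then $\{(x_k\cos\theta,\sin\theta)\}$ shows that
$$(p\cos\theta,\sin\theta)\in N(X\oplus_2\mathbb R)\qquad(|\theta|<\pi/2).$$
This proves (i).

De Bernardi and Somaglia [5, Corollary 4.3] proved that every infinite-dimensional reflexive space has an equivalent smooth norm that is not locally uniformly convex and whose dual norm is Fréchet differentiable. By Šmulyan's lemma, such a norm is strictly convex and has the Kadec–Klee property. Put this norm on a closed hyperplane and apply (i). □

Next we ask for the particular limit $\Pi_{F(T)}t_0$. Here the Kadec–Klee property is needed by every deterministic method.

**Theorem 2.4.** *Let $X$ be a reflexive, strictly convex and smooth real Banach space. The following are equivalent.*

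(a) *For each $t_0\in X$, some deterministic method converges strongly to $\Pi_{F(T)}t_0$ for every relatively nonexpansive $T:X\to X$.*

(b) *Some deterministic method converges strongly to the fixed point of least norm of every relatively nonexpansive $T:X\to X$.*

(c) *$X$ satisfies* (C) *and has the Kadec–Klee property.*

*Proof.* Assume (c). If $X$ is locally uniformly convex, use Step 1 above. Otherwise, output $\Pi_{C_n}t_0$ in Step 2 and apply Lemma 1.3 to the given norm. This proves (a), and (b) is the case $t_0=0$.

Now let $(U,V)$ be a method as in (b). By Theorem 2.1, (C) holds. Suppose that the Kadec–Klee property fails. Then $X$ is not locally uniformly convex, so it is separable. Fix a countable dense set $D\subset X$, and let
$$Q=\{U(\sigma):\sigma\text{ is a finite sequence in }D\}.$$
The set $Q$ is countable. We reach a contradiction in three steps.

**Step 1.** *There are segments $S_k=[a_k,b]$ disjoint from $Q$, and $c>0$, such that*
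$$a_k\rightharpoonup b,\qquad\|a_k-b\|>2c,\qquad\Pi_{S_k}0=a_k .\tag{2.5}$$

Choose unit vectors $v_k$ that converge weakly to a unit vector $p$ and stay at positive distance from it. Then $\|v_k+p\|\to2$. By Lemma 1.4(ii), the vectors $x_k=(v_k+p)/\|v_k+p\|$ satisfy $\langle p,Jx_k\rangle\to1$. Also $x_k\rightharpoonup p$. After discarding finitely many terms, we have $\inf_k\|x_k-p\|>0$ and $\langle p,Jx_k\rangle>0$. In particular, $x_k$ and $p$ are linearly independent.

Choose $b\in[p,2p]\setminus Q$. For fixed $k$, distinct segments $[rx_k,b]$ with $r>0$ meet only at $b$. Thus all but countably many of them miss $Q$. Choose $r_k>0$ such that $[r_kx_k,b]$ misses $Q$ and
$$0<\langle b,Jx_k\rangle-r_k<1/k .$$
Put $a_k=r_kx_k$. Since $r_k\to\|b\|$, the first two assertions of (2.5) hold after discarding finitely many terms. The third follows from Lemma 1.2(ii), because
$$\langle b-a_k,Ja_k\rangle=r_k(\langle b,Jx_k\rangle-r_k)>0 .$$

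**Step 2.** *We force the outputs away from $b$ infinitely often.*

For $x\notin S_k$, choose $R_kx\in D$ such that
$$\phi(z,R_kx)<\phi(z,x)\quad(z\in S_k),\qquad\|R_kx-x\|>\tfrac12\operatorname{dist}(x,S_k).\tag{2.6}$$
This is possible because these conditions define an open set containing $\Pi_{S_k}x$.

We construct finite sets $\emptyset=A_0\subset A_1\subset\cdots\subset Q$, increasing sequences of indices $\{k_j\}$ and $\{n_j\}$, and a map $R:\bigcup_jA_j\to D$ with $\phi(b,Rx)<\phi(b,x)$.

Suppose that $R$ is defined on $A_{j-1}$. This set is finite and $a_k\rightharpoonup b$. By (1.1), we can choose $k_j$, larger than the preceding indices, such that
$$\phi(z,Rx)<\phi(z,x)\qquad(x\in A_{j-1},\ z\in S_{k_j}).$$
Let $T_j$ equal $R$ on $A_{j-1}$, the identity on $S_{k_j}$, and $R_{k_j}$ elsewhere.

If $y_i-T_jy_i\to0$, then eventually $y_i\notin A_{j-1}$, and (2.6) gives $\operatorname{dist}(y_i,S_{k_j})\to0$. Hence $T_j$ is relatively nonexpansive and $F(T_j)=S_{k_j}$.

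Since $T_j(Q)\subset D$, all queries made on $T_j$ belong to $Q$. By (b) and (2.5), the outputs converge to $a_{k_j}$. Choose $n_j$, larger than the preceding indices, such that the $n_j$-th output has distance more than $c$ from $b$. Form $A_j$ by adding the first $n_j$ queries to $A_{j-1}$, and put $R=T_j$ on $A_j$.

**Step 3.** *All these runs are initial parts of the run on a single relatively nonexpansive mapping.*

Let $T$ equal $R$ on $A=\bigcup_jA_j$ and $b$ elsewhere. Then $F(T)=\{b\}$ and $\phi(b,Tx)\le\phi(b,x)$ for all $x$.

Suppose that $y_i\rightharpoonup y$ and $y_i-Ty_i\to0$. If infinitely many $y_i$ lie outside $A$, then $y=b$. Otherwise, for large $i$, write $y_i\in A_{j(i)}\setminus A_{j(i)-1}$. Each $A_j$ is finite and contains no fixed point of $T$, so $j(i)\to\infty$. By (2.6),
$$\operatorname{dist}(y_i,S_{k_{j(i)}})\to0 .$$
Since $a_k\rightharpoonup b$, it follows again that $y=b$. Thus $T$ is relatively nonexpansive.

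The runs on $T$ and $T_j$ agree for $n_j$ steps. Hence infinitely many outputs for $T$ have distance more than $c$ from its only fixed point $b$. This contradicts (b). □

The algorithm (1.2) does not reach the limits set by these theorems. It fails as soon as $N(X)$ is nonempty.

**Proposition 2.5.** *Fix parameters satisfying* (1.3), *and let $p\in N(X)$. There is a relatively nonexpansive $T:X\to X$ with $F(T)=\{2p\}$ for which* (1.2), *started at $t_0=t_1=0$, satisfies $\|t_n\|<1$ for all $n$.*

*Proof.* Let $S=[p,2p]$, and call $n$ *active* if $\lambda_n>0$. We choose $Tu_n\in W_S(u_n)$ at each active index while maintaining the following conditions:

1. $S\subset\operatorname{int}K_n$, and $u_m\notin K_n$ for all active $m<n$;
2. $u_n\notin S$, and $u_n\ne u_m$ for all active $m<n$.

Since $t_n=\Pi_{K_n}0$, condition 1 gives $\|t_n\|<1$. It also implies condition 2 whenever $u_n=t_n$. Both conditions hold for $n=1$. If $n$ is not active, then $K_{n+1}=K_n$ and $u_{n+1}=t_{n+1}=t_n$, so they persist.

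Let $n$ be active. The space $X$ is infinite-dimensional, since $N(X)\ne\emptyset$. Choose $h\in X^*\setminus\{0\}$ vanishing on $E=\operatorname{span}\{p,t_n\}$, and choose $g\in J(W_S(u_n))$. By Lemma 1.5, every
$$Tu_n=J^{-1}(g+sh)$$
with $|s|$ small lies in $W_S(u_n)$. For each such choice, (2.1) gives condition 1 at $n+1$. We show that condition 2 at $n+1$ fails for only finitely many $s$.

If it fails, then $u_{n+1}\ne t_{n+1}$. Hence $\mu:=\mu_{n+1}>0$ and
$$t_n\ne t_{n+1}=\frac{u_{n+1}+\mu t_n}{1+\mu}.$$
Moreover, $t_{n+1}$ lies on the boundary of $H(u_n,y_n)$. Otherwise it would minimize the norm on $K_n$ locally, hence globally, and would equal $t_n$.

Suppose that $u_{n+1}=u_m$ with $m\le n$. Then the point $c_m=(u_m+\mu t_n)/(1+\mu)$, which is independent of $s$, satisfies $\phi(c_m,y_n)=\phi(c_m,u_n)$. Since $X^*$ is strictly convex, the left side is a strictly convex function of $s$. This excludes at most two values of $s$ for each $m$.

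Suppose that $u_{n+1}\in S$. Then $t_{n+1}\in E\cap\operatorname{int}K_n$, so $t_{n+1}$ minimizes the norm on the half-space $H(u_n,y_n)$. It is nonzero, because $\|t_{n+1}\|>\|t_n\|$. By Lemma 1.2(ii), $Jt_{n+1}$ is a positive multiple of $Jy_n-Ju_n$. Therefore
$$g+sh-Ju_n=Je\quad\text{for some }e\in E .$$
If this holds for both $(s,e)$ and $(s',e')$, then
$$\langle e-e',Je-Je'\rangle=(s-s')\langle e-e',h\rangle=0 .$$
Hence $e=e'$ and $s=s'$. This excludes at most one more value of $s$.

The induction therefore continues. Put $Tx=2p$ at all points where $T$ has not yet been defined, and apply Lemma 1.6. □

Together with Step 1 of Theorem 2.1, this shows that (1.2) converges to a fixed point for all relatively nonexpansive mappings and all starting points exactly when $X$ is locally uniformly convex.

## 3. Illustrations

All the examples come from one norm on $\ell_2$. Nearly flat faces accumulating at a point also underlie the construction in [5]. Here we need, in addition, to determine $N(X)$ exactly.

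### 3.1. A sphere with two exceptional points

**Example 3.1.** Write $x=(x_0,x_1,\dots)\in\ell_2$. Let $e_k$ be the unit vectors and $e_k^*$ the coordinate functionals. With $r_+=\max\{r,0\}$, define
$$\Phi(x)=\|x\|_2^2+\sum_{k\ge1}\big(k|x_0+x_k|-k-1\big)_+^2\in[0,\infty].$$
The set $B=\{\Phi\le1\}$ is closed, convex and symmetric. It lies between the Euclidean balls of radii $1/\sqrt2$ and $1$. Let $Z$ be $\ell_2$ with the norm $\|\cdot\|$ whose unit ball is $B$. Then:

*The space $Z$ is strictly convex and smooth, it has the Kadec–Klee property, and $N(Z)=\{\pm e_0\}$. Its norm is continuously differentiable near every unit vector other than $\pm e_0$, and is not Fréchet differentiable at $e_0$.*

*Proof.* We have $\|e_k\|=1$ for all $k\ge0$. Each term of the series is at most $1$ on $B$, so
$$|x_0+x_k|\le(1+2/k)\|x\|\qquad(x\in Z,\ k\ge1).\tag{3.1}$$
Hence $\|e_0+e_k\|\to2$, and $\pm e_0\in N(Z)$.

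Let $x\ne\pm e_0$ be a unit vector. Then $|x_0|<1$. Choose $\rho>0$ with $|x_0|+3\rho<1$, and let $G$ be the open Euclidean ball of radius $\rho$ about $x$. Since $x_k\to0$, all but finitely many terms of the series vanish throughout $G$. Thus $\Phi$ is Lipschitz and continuously differentiable on $G$, and it equals $1$ at all unit vectors in $G$.

Convexity gives $\langle x,\Phi'(x)\rangle\ge\Phi(x)-\Phi(0)=1$. The implicit function theorem, applied to $\Phi(y/r)=1$, shows that the norm is continuously differentiable near $x$.

To see that $x$ is an LUR point, take unit vectors $y^{(i)}$ with $\|x+y^{(i)}\|\to2$. Put $\tau=\rho/4$ and $m_i=(1-\tau)x+\tau y^{(i)}$. The midpoint of $x$ and $y^{(i)}$ is a convex combination of $m_i$ and $y^{(i)}$, with weight at least $1/2$ on $m_i$. Hence $\|m_i\|\to1$.

Both $m_i$ and $m_i/\|m_i\|$ eventually lie in $G$, so $\Phi(m_i)\to1$. On the other hand, convexity of the series gives
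$$\Phi(m_i)\le1-\tau(1-\tau)\|x-y^{(i)}\|_2^2 .$$
Therefore $y^{(i)}\to x$, and $N(Z)=\{\pm e_0\}$.

A nondegenerate segment in the unit sphere contains no LUR point, so $Z$ is strictly convex. The Kadec–Klee condition holds at every LUR point. It also holds at $\pm e_0$, because a sequence in the Euclidean unit ball that converges weakly to $\pm e_0$ converges strongly.

Finally, let $g$ be a norm-one functional with $g(e_0)=1$, and let $v$ be finitely supported with $v_0=0$. For small $|s|$, the series vanishes at
$$\gamma(s)=\sqrt{1-s^2\|v\|_2^2}\;e_0+sv,$$
so $\gamma(s)\in B$. Thus $g(\gamma(s))$ has a maximum at $s=0$, which gives $g(v)=0$. Hence $g=e_0^*$, and the norm is smooth at $\pm e_0$.

By (3.1), $\liminf_k\|e_0+se_k\|\ge1+s$ for every $s>0$, although $e_0^*(e_k)=0$. So the norm is not Fréchet differentiable at $e_0$. □

### 3.2. Three related spaces

**Example 3.2.** The space $Z\oplus_2\mathbb R$ is strictly convex and smooth, and has the Kadec–Klee property. By Corollary 2.3(i), it fails (C). No method works for all relatively nonexpansive mappings on it, although one does on its hyperplane $Z$.

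**Example 3.3.** The dual $Z^*$ is separable, reflexive, strictly convex and smooth. We have $e_0^*+e_k^*\rightharpoonup e_0^*$, and (3.1) gives $\|e_0^*+e_k^*\|\to1=\|e_0^*\|$. Thus $Z^*$ lacks the Kadec–Klee property, and $\pm e_0^*\in N(Z^*)$.

Every other unit vector of $Z^*$ has the form $Jx$ with $\|x\|=1$ and $x\ne\pm e_0$. Let $\phi_*$ be the function $\phi$ of $Z^*$, and suppose that $\phi_*(Jx,Jy^{(i)})\to0$. Lemma 1.4(i), applied in $Z^*$, gives $y^{(i)}\rightharpoonup x$ and $\|y^{(i)}\|\to1$. Hence $y^{(i)}\to x$. Since $J$ is norm continuous at $x$, we get $Jy^{(i)}\to Jx$.

By Lemma 1.4(iii), $N(Z^*)=\{\pm e_0^*\}$. In this space a fixed point can always be approximated in norm, but no deterministic method always approximates the one of least norm.

**Example 3.4.** Let $Z'$ be $\ell_2$ with the norm $(\|x\|^2+\|x\|_2^2)^{1/2}$. The Euclidean summand makes it uniformly convex. It is smooth, but its norm is not Fréchet differentiable at $e_0$. Hence the theorems of [2] and [8] do not apply, while (1.2) converges by Step 1 of Theorem 2.1.

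The table records what deterministic methods can achieve for all relatively nonexpansive mappings and all starting points. Convergence means strong convergence.

| Space | Algorithm (1.2) converges to a fixed point | Some method converges to $\Pi_{F(T)}t_0$ | Some method converges to a fixed point |
|---|---|---|---|
| $Z'$ | yes | yes | yes |
| $Z$ | no | yes | yes |
| $Z^*$ | no | no | yes |
| $Z\oplus_2\mathbb R$ | no | no | no |

**Conclusion.** For relatively nonexpansive self-mappings of a reflexive, strictly convex and smooth space, condition (C) is the exact limit of convergence theorems for methods that use values of the mapping. Adding the Kadec–Klee property gives the exact limit for deterministic strong convergence to the generalized projection of the starting point. The inertial shrinking projection algorithm reaches only the locally uniformly convex spaces. Outside (C), no change of algorithm helps, and a convergence theorem must restrict the class of mappings.
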